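# Estimating Individualized Combination Therapies under Strong Interactions through Outcome Weighted Merging

Claude

*Autonomous unpublished manuscript*

**Summary.** With $K$ drugs there are $2^K$ combinations, and known ways of avoiding this number restrict the size, order or sparsity of the interactions. We show that such restrictions can be replaced by a bound on the *reversal level* $\tau$, the number of drugs that must be changed at once to bring two combinations closer without harm. Only signs of treatment contrasts are modeled, by a class of log-cardinality $L$. A sequential trial that is not told $\tau$ comes within $\varepsilon$ of an oracle who gives each patient the best of $M$ candidate combinations. Up to logarithms, it uses $\tau^2(MK)^3L\varepsilon^{-2}\sum_{j\le\tau}\binom Kj$ patients, and the factor $\binom K\tau$ is necessary for $\tau\le K/2$. Under a gap condition, the method also reaches the optimal combination. In the absence of ties, $\tau=1$ exactly when no two drugs reverse each other's effect, and then repeated use of an outcome weighted Hamming loss suffices. For existing data in which no drug changes direction, we find the minimax regret up to logarithms. It is $(K^2L/n)^{1/3}$.

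## 1 Introduction

Precision medicine seeks a rule that maps a patient's covariates to a treatment. Outcome weighted learning [1] estimates this rule by weighted classification. Its attraction is that only the sign of the treatment effect needs a model, while the size of the effect may vary arbitrarily between patients.

In diabetes, cancer and other chronic diseases, a treatment is often a combination of drugs. Liang, Ye and Fu [2] treat its choice as a multi-label problem and minimize an outcome weighted Hamming loss over networks with $K$ outputs. They prove Fisher consistency under small interactions, and observe that it persists when interactions leave the direction of each drug unchanged. They propose a family of higher order losses so that the method can adapt to the interactions present. They also suggest that nothing can be shared between combinations when, for example, two beneficial drugs are very harmful together.

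This leaves a basic question. If interactions are strong and only signs are modeled, how many patients are needed? Fisher consistency does not answer it. As Section 5.3 shows, a consistent loss can do worse than random assignment until the sample size is exponential in $K$.

We answer the question by *merging* combinations. Which of two distant combinations is better for a patient depends on effect sizes, and may be impossible to learn. However, signs alone may lead to a third combination that is at least as good as both. The cost of learning to merge is governed by the number of drugs that must change together. Interactions of any order and size are allowed at every value of this number.

Section 2 reviews earlier work. Section 3 defines merging and the reversal level, and Section 4 gives the algorithms. Section 5 states the upper and lower bounds, of which Theorems 1 and 3 are the main ones. Section 6 discusses limitations. All proofs are in the Appendix.

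## 2 Review

In this section we recall the existing approaches and identify what a solution must provide.

The first approach models decisions directly. Multi-class outcome weighted learning allows any interactions, but its inverse propensity weights are of order $2^K$. Xu et al. [3] give a non-convex multi-label loss that is Fisher consistent under any interactions, with the same weights. Polynomial dependence on $K$ is known when the outcome is additive, for example in slate recommendation [4].

The second approach models the mean outcome. Agarwal, Agarwal and Vijaykumar [5] assume sparse interactions and low rank across patients. Without covariates, van Doornmalen et al. [6] show that learning a bounded polynomial of fixed degree $d$ uniformly takes order $K^{d+1}$ noisy observations. Hussing et al. [7] compete with the best of several policies at each state, which is the type of target used below. They assume a regression oracle for the values of these policies. No such regression is possible in our model.

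We use several known ideas. Functions with one local maximum on every subcube are called completely unimodal [8]. Their characterization in Lemma 1 is known [8,9], and mutual reversal is called reciprocal sign epistasis in genetics. Level two is close to the exchange conditions of discrete convex analysis [10,11]. Moving two solutions toward each other is the path relinking heuristic [12]. Fitting one classifier per step is forward training [13]. Our updates are exponential weights with specialists [14,15], and abstaining when the weighted vote is not decisive appears in [16]. To our knowledge, the sample size bounds below and the shortlist construction behind Theorem 1 are new.

We look for a method with the following properties:

1. No model for the sizes of effects.
2. No bound on the order or strength of interactions.
3. Adaptation to an unknown amount of interaction.
4. A dependence on that amount which cannot be improved.

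## 3 Method

### 3.1 Setting and target

Let $X$ be the covariates, $A\in\{-1,1\}^K$ the combination and $R\in[0,1]$ the outcome. Write $Q(x,a)$ for the mean outcome under $a$, and $Q^*(x)=\max_aQ(x,a)$. A rule $D$, possibly randomized, has value $\mathcal V(D)=E\,Q(X,D(X))$. Put $\mathcal V^*=E\,Q^*(X)$.

Patients have independent, identically distributed covariates. In a *sequential trial*, $A_i$ may depend on $X_i$, on the earlier patients and on external randomization. Given all of these, $R_i$ has mean $Q(X_i,A_i)$.

Signs alone cannot deliver $\mathcal V^*$. If $Q(x,a)=I\{a=a^*\}$ with $a^*$ uniformly random, no drug ever changes direction, yet any trial finds $a^*$ with probability at most $(n+1)2^{-K}$. We therefore first take candidate rules $C_1,\dots,C_M$, with $M\ge2$, and the target

$$\mathcal V_C=E\Big[\max_{j\le M}Q(X,C_j(X))\Big].\tag{1}$$

Candidates may be guidelines, outputs of other algorithms, or random combinations whose seeds are included in $X$. With uniformly random candidates, the best one lies in the patient's top $\delta$ fraction of all combinations with probability at least $1-e^{-\delta M}$. We return to $\mathcal V^*$ in Corollary 1.

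The maximum in (1) is inside the expectation. In general, this target cannot be reached by learning to choose a candidate, because the best index may be an arbitrary function of $x$.

### 3.2 Merging combinations

Consider three drugs. Drugs $E$ and $G$ always help, while $F$ helps without $E$ and harms with $E$. Whether $E$ alone is better than $FG$ depends on effect sizes. However, both $E\to EG$ and $FG\to EFG\to EG$ consist of harmless steps. Thus $EG$ is at least as good as both candidates.

In general, let $u\ne v$ be two combinations. A *move* $e$ picks one of them and a nonempty set of drugs on which they differ, and copies these drugs from the other combination. Its size $|e|$ is the number of drugs changed. Write $e^-$ and $e^+$ for the moved combination before and after the change. The *gain* of the move is

$$\Delta(x,e)=Q(x,e^+)-Q(x,e^-).$$

At each pair we list the moves by increasing size, with a fixed order within each size. There are at most $2\binom Kj$ moves of size $j$. Put $N_\tau=\sum_{j=1}^\tau\binom Kj$.

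A *route* starts from the pair $(C_1(x),C_2(x))$ and makes moves until the two coincide. It merges the result with $C_3(x)$ in the same way, and so on. It ends at a combination $w$ after at most $T=(M-1)K$ moves. Its *harm* $H$ is the sum of $\max\{-\Delta(x,e),0\}$ over its moves. A move lowers the larger mean of the current pair by at most its own harm, so

$$Q(x,w)\ge\max_jQ(x,C_j(x))-H.\tag{2}$$

### 3.3 Reversal level

A *guide* $g$ selects one move for every $x$ and every pair $u\ne v$. It is *correct* if the selected move always has $\Delta\ge0$ and all earlier moves in the list have $\Delta\le0$. Every $Q$ has a correct guide, because the two moves that copy all differing drugs have opposite gains.

Given a correct guide $g^*$, the *reversal level* $\tau(x)$ is the largest size of a move selected by $g^*$ at $x$. Our modeling assumption is:

**(G)** A known finite class $\mathcal G$ contains a correct guide $g^*$, and $L\ge\max\{1,\log|\mathcal G|\}$.

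For $K=1$ this is the usual assumption that the class contains an optimal rule. If the relevant signs are computed by a network with $W$ weights of fixed precision, then $L=O(W)$. No other restriction is placed on $Q$.

Two drugs *reverse each other* at $x$ if, for some setting of the remaining drugs, the sign of the effect of each depends on whether the other is given. Equivalently, two opposite cells of their $2\times2$ table both exceed the other two cells.

**Lemma 1 (Level one [8,9]).** *Suppose that changing a single drug always changes $Q(x,\cdot)$. Then $\tau(x)=1$ if and only if no two drugs reverse each other at $x$.*

Here are three examples.

* *Same direction.* There is a rule $D^*$ such that $Q(x,a)$ is nondecreasing in each $a_kD_k^*(x)$. Selecting the first single move toward $D^*(x)$ gives a correct guide of level one. This includes the small interaction condition of [2, Theorem 2].
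* *One-way reversals.* The drugs have an order, which may depend on the patient, and the direction of each drug depends only on $x$ and on earlier drugs. The level is one, since the first drug on which $u$ and $v$ differ has the same direction at both.
* *Groups.* The drugs fall into patient-specific groups of size at most $\tau$, and $Q(x,\cdot)$ is any nondecreasing function of one score per group. Select the first move that stays in one group and does not lower its score. An earlier move across groups splits into smaller moves that each lower a score, so this guide is correct. It has level at most $\tau$ and depends only on the groups and the rankings within them. Disjoint pairs of mutually contraindicated drugs give level two.

## 4 Algorithm

### 4.1 A trial for an unknown reversal level

The difficulty is that a guide says nothing about moves listed after its own. If we make such a move, it may help some patients and harm others in a way that the class cannot describe. We therefore build a short list of routes such that almost every guide makes a claim about every step of one of them.

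The trial has $2n$ patients, with $n\ge2$. Put

$$S=\lceil\log_2n\rceil,\qquad\lambda=\frac{SL}{n},\qquad\alpha_j=\frac1{8Tj^2N_j}.$$

At any pair, $\sum_e\alpha_{|e|}\le\sum_j(4Tj^2)^{-1}<1/(2T)$.

**The shortlist.** Given positive probabilities $p$ on $\mathcal G$ and covariates $x$, let $\mathcal G_1=\mathcal G$. For $s=1,\dots,S$, route $s$ makes, at each pair, the first move $e$ satisfying

$$p(g\text{ selects }e\mid g\in\mathcal G_s)\ge\alpha_{|e|}.$$

Such a move exists because the thresholds sum to less than one. A guide is *overruled* at this step if it selects an earlier move. Let $\mathcal G_{s+1}$ consist of the members of $\mathcal G_s$ overruled at some step of route $s$. If $\mathcal G_s$ is empty, route $s$ copies route 1. Each step overrules conditional mass at most $1/(2T)$, so

$$p(\mathcal G_{s+1})\le p(\mathcal G_s)/2.\tag{3}$$

Let $w_s(x)$ be the end of route $s$. Let $s(g,x)$ be the index with $g\in\mathcal G_s\setminus\mathcal G_{s+1}$, and put $s(g,x)=1$ if $g\in\mathcal G_{S+1}$.

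**Phase one.** Start with uniform $p_1$. For $i=1,\dots,n$:

1. Build the shortlist for $(p_i,X_i)$. Draw $s\le S$, $t\le T$ and $\sigma\in\{-1,1\}$ independently and uniformly.
2. If $\mathcal G_s$ is empty or route $s$ has fewer than $t$ moves, assign any combination and put $y_i\equiv0$.
3. Otherwise let $e$ be the $t$th move of route $s$. Assign $e^+$ if $\sigma=1$ and $e^-$ if $\sigma=-1$. Conditionally on $\mathcal G_s$, let $P$ and $P'$ be the masses of the guides that select $e$ and a later move, respectively. With $\eta=\min\{1,\sqrt{\lambda/P}\}$, put
$$y_i(g)=\begin{cases}\eta P'\sigma R_i,&g\in\mathcal G_s\text{ selects }e,\\-\eta P\sigma R_i,&g\in\mathcal G_s\text{ selects a later move},\\0,&\text{otherwise.}\end{cases}$$
4. Set $p_{i+1}(g)\propto p_i(g)\exp[y_i(g)+I\{g\in\mathcal G_{S+1}\}]$.

**Phase two.** Choose $p$ uniformly from $p_1,\dots,p_n$ and keep it fixed. Give each of $n$ new patients the combination $w_{s_i}(X_i)$, with $s_i$ uniform on $\{1,\dots,S\}$. Let $\hat g$ maximize $\sum_iR_iI\{s_i=s(g,X_i)\}$, and output $\hat D(x)=w_{s(\hat g,x)}(x)$. This phase is ordinary outcome weighted learning with $S$ arms.

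### 4.2 Hamming loss in stages

At level one, a sequence of weighted classifications is enough. Let $\mathcal H$ be a class of maps $h(x,a)\in\{-1,1\}^K$, such as networks that take the covariates and the co-medication as inputs. Let $d$ be the VC dimension of the functions $(x,a,k)\mapsto h_k(x,a)$. We say that $h$ *endorses* a single move $e$ of drug $k$ if $h_k(x,e^-)=e^+_k$. We assume:

**(H)** For some $h^*\in\mathcal H$, $h^*_k(x,a)$ is a best setting of drug $k$ when the other drugs are as in $a$, and $h^*$ endorses at least one move at every pair.

By Lemma 1, the second requirement is automatic if there are no ties and no mutual reversals.

At a given pair, put $\tilde h_e=1$ if $h$ endorses $e$, or if $h$ endorses nothing and $e$ is the first move. Otherwise put $\tilde h_e=-1$.

The trial has $T$ stages with $m$ new patients each. In stage $t$, the first $t-1$ moves of a patient's route are computed from the earlier fits. One of the $2K$ labels (side, drug) is drawn uniformly. If it describes a move $e_i$ at the current pair, the patient receives $e_i^+$ or $e_i^-$ according to a fair sign $\sigma_i$. Otherwise, or if the route has ended, the patient contributes zero loss. Let $\hat h^{(t)}$ minimize

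$$\frac1m\sum_iR_i\,I\{\sigma_i\ne\tilde h_{e_i}\}.\tag{4}$$

This is an outcome weighted Hamming loss with one label observed per patient. The $t$th move of any route is the first one labeled $1$ by $\hat h^{(t)}$, and $\hat D(x)$ is the end of the route.

### 4.3 Existing data

Suppose now that we have $n$ independent, unconfounded observations. As in [2], the drugs are assigned independently given $X$, and we take $\pi_k(x)=\Pr(A_k=1\mid X=x)$ to be known. We assume:

**(D)** The same direction model holds with $D^*$ in a known finite class $\mathcal D$, and $L\ge\max\{1,\log|\mathcal D|\}$.

Put $\alpha=\{L/(nK)\}^{1/3}$. For probabilities $p$ on $\mathcal D$, let $\bar D_k(x)$ be the mean of $D_k(x)$, and let $\mu_k=(1-|\bar D_k|)/2$. Drug $k$ is *decided* if $\mu_k<\alpha$, and is then set to $\operatorname{sign}\bar D_k$. Undecided drugs are drawn independently from $\pi_k(x)$.

Start with uniform $p_1$. For observation $i$, let $\zeta_k=I\{A_{ik}=1\}-\pi_k(X_i)$. Evaluating the other quantities at $(p_i,X_i)$, put

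$$y_i(D)=\alpha^{3/2}R_i\sum_{k\text{ undecided}}\zeta_k\frac{D_k-\bar D_k}{\sqrt{\mu_k}}+\alpha^2\sum_{k\text{ decided}}I\{D_k\ne\operatorname{sign}\bar D_k\}.\tag{5}$$

Update $p_{i+1}(D)\propto p_i(D)\exp\{y_i(D)\}$. The output $\hat D$ is the rule above, with $p$ chosen uniformly from $p_1,\dots,p_n$. No joint propensity of a combination is used.

## 5 Theoretical result

We first give guarantees for sequential trials, then lower bounds, and then the results for existing data. Throughout, $c$ and $C$ denote positive universal constants.

### 5.1 Regret under strong interactions

**Theorem 1 (Regret at an unknown reversal level).** *Under (G), the trial of Section 4.1 satisfies*

$$\mathcal V_C-E\,\mathcal V(\hat D)\le\min_{1\le\tau\le K}\left[\Pr\{\tau(X)>\tau\}+56\,\tau\sqrt{\frac{T^3N_\tau L\lceil\log_2n\rceil}{n}}\right].$$

The algorithm does not use $\tau$. For each fixed level, the required number of patients is polynomial in $K$, $M$, $L$ and $1/\varepsilon$. Patients of higher level cost no more than their share of the population.

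**Theorem 2 (Hamming loss without mutual reversal).** *Under (H), the trial of Section 4.2, with $Tm$ patients, satisfies*

$$\mathcal V_C-E\,\mathcal V(\hat D)\le12\,TK\sqrt{\frac{d\log(3Km)}m}.$$

To reach $\mathcal V^*$ we must exclude the isolated optimum of Section 3.1. Say that $x$ satisfies the *gap condition* $(\tau,\kappa)$, with $\kappa\ge1$, if for every $a$ some $b$ differing from $a$ in at most $\tau$ drugs has

$$Q(x,b)-Q(x,a)\ge\{Q^*(x)-Q(x,a)\}/\kappa.$$

Additive outcomes satisfy it with $\tau=1$ and $\kappa=K$. It also holds with $\kappa=1/\gamma$ if $\tau(x)\le\tau$ and all moves selected by $g^*$ at $x$ gain at least $\gamma>0$. Indeed, when $a$ is paired with an optimal combination, the selected move must start from $a$.

A *sweep* takes the current combination and merges it with its $N_\tau$ neighbors within distance $\tau$. Let routes consist of $J$ sweeps from any starting combination, so that $T=JKN_\tau$.

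**Corollary 1 (The optimal combination).** *Use these routes. For this $\tau$, the bound of Theorem 1 holds with $\mathcal V^*$ in place of $\mathcal V_C$, after adding $e^{-J/\kappa}$ and the probability that $X$ fails the gap condition $(\tau,\kappa)$. The same is true of Theorem 2.*

Thus, if all patients have level at most a fixed $\tau$ and satisfy the gap condition, an $\varepsilon$-optimal rule needs a number of patients polynomial in $K$, $\kappa$, $L$ and $1/\varepsilon$.

### 5.2 Lower bounds

**Theorem 3 (Patients and stages).** *Let $C_1=(-1,\dots,-1)$ and $C_2=(1,\dots,1)$.*

*(a) Let $1\le\tau\le K/2$, $B=\binom K\tau$ and $L\ge\max\{1,\log B\}$. There is a class $\mathcal G$ with $\log|\mathcal G|\le L$ such that every sequential trial with $n$ patients has*

$$\sup\{\mathcal V_C-E\,\mathcal V(\hat D)\}\ge c\min\left\{1,\sqrt{\frac{BL}{n\log B}}\right\}.$$

*The supremum is over distributions satisfying (G) with $\tau(X)\le\tau$.*

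*(b) Let $K$ be even. There is a class $\mathcal H$ with $d\le K\log_2K$ such that every trial with $n$ patients and $r$ stages has*

$$\sup\{\mathcal V_C-E\,\mathcal V(\hat D)\}\ge\tfrac12\big\{1-(n+1)2^{-\lfloor K/(2r+2)\rfloor}\big\}.$$

*Here assignments may use outcomes from earlier stages only, and the supremum is over distributions satisfying (H).*

For $\tau\le K/2$ we have $N_\tau\le\tau B$. With two candidates, the sample sizes in Theorems 1 and 3(a) therefore differ by a factor $O(\tau^4K^3\log K\log n)$, whose degree in $K$ does not grow with $\tau$. At $\tau=\lfloor K/2\rfloor$, exponentially many patients are needed even with $L=K$. So a simple sign model is not enough by itself.

Part (b) shows that a trial of polynomial size needs order $K/\log K$ stages, even at level one. Theorem 2 uses $K$ stages.

### 5.3 Minimax regret for existing data

Fisher consistency can be misleading in the same direction model. Let $\mathcal D=\{D,-D\}$ for a constant rule $D$, let $Q(x,a)=I\{a\ne-D^*\}$, and randomize uniformly. The Hamming loss is Fisher consistent. Yet the data carry no information unless some patient receives $\pm D$. Any method that selects a member of $\mathcal D$ has worst-case value at most $1/2+n2^{-K}$, whereas random assignment has value $1-2^{-K}$. This is why Section 4.3 leaves some drugs undecided.

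Say that $Q$ has *diminishing returns* if the benefit of setting drug $k$ to $D_k^*(x)$ never increases when other drugs are switched to agree with $D^*(x)$. An example is any increasing concave function of an additive score.

**Theorem 4 (Minimax regret in the same direction model).** *Assume (D), and put $\varepsilon_n=(K^2L/n)^{1/3}$.*

*(a) If the $M$ candidates are independent draws from the assignment distribution, the rule of Section 4.3 has $\mathcal V_C-E\,\mathcal V(\hat D)\le5M\varepsilon_n$.*

*(b) If $Q$ has diminishing returns and all $\pi_k\in[\pi_0,1-\pi_0]$, it has $\mathcal V^*-E\,\mathcal V(\hat D)\le5\varepsilon_n/(2\pi_0)$.*

*(c) Let $\pi_k\equiv1/2$, $M=2$, $n\ge\max\{C,K^2L\}$ and $\min\{K,L\}\ge C\log n$. For some class $\mathcal D$ with $\log|\mathcal D|\le L$, every method has worst-case regret at least $c\,\varepsilon_n(\log n)^{-2/3}$ in both (a) and (b).*

## 6 Conclusions and discussions

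The results give a quantitative answer to the questions raised in [2]. There is a hierarchy that runs from same direction interactions to arbitrary ones, and one procedure adapts to all of its levels. In the absence of ties, mutual reversal is the only obstacle to level one. It does not force us to treat all combinations as unrelated, but a high reversal level does force an exponential sample size.

There are several limitations. The sign model must be correct. The algorithms of Sections 4.1 and 4.3 sum over a class, and Section 4.2 minimizes a 0-1 loss, so we do not claim polynomial running time for general networks. The polynomial factors are large, and we do not know the best power of $T$ in Theorem 1. The sequential designs need outcomes that are observed reasonably soon. Their numerical performance remains to be studied.

## Appendix: Proof of Theorems

We use $e^y\le1+y+y^2$ for $y\le1$, and one standard fact. Suppose $p_1$ is uniform on a set of log-cardinality at most $L$, and $p_{i+1}(g)=p_i(g)\exp\{f_i(g)\}/Z_i$. Since $p_{n+1}(g^*)\le1$ and $\log Z_i\le Z_i-1$,

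$$\sum_{i\le n}E f_i(g^*)\le L+\sum_{i\le n}E(Z_i-1).\tag{6}$$

**Proof of Lemma 1.** If two drugs reverse each other, the two high cells form a pair at which every single move is harmful.

Conversely, suppose there is no mutual reversal, but every single move at some pair $u\ne v$ is harmful. Consider walks from $u$ to $v$ that change one drug at a time and keep the drugs on which $u,v$ agree fixed. Choose a walk whose minimum of $Q(x,\cdot)$ is largest and, subject to this, attained the fewest times. The minimum occurs at an interior point $w$, whose neighbors $w',w''$ on the walk are strictly higher.

If $w'=w''$, deleting the visit to $w$ improves the walk. Otherwise let $z$ be the fourth cell of the table containing $w',w,w''$. It is not below both $w'$ and $w''$, since there is no mutual reversal. Hence $Q(x,z)>Q(x,w)$, and replacing $w$ by $z$ improves the walk. Both cases contradict its choice. ∎

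**Proof of Theorem 1.** Fix $\tau$. If $\lambda>\alpha_\tau$, the bound exceeds one, so assume $\lambda\le\alpha_\tau$.

*Step 1: the total score of $g^*$.* In each round $|y_i|\le1$ and $\sum_gp_i(g)y_i(g)=0$. When a move is tested,

$$\sum_gp_i(g)y_i(g)^2\le p_i(\mathcal G_s)\,\eta^2PP'(P+P')\le\lambda\,p_i(\mathcal G_s).$$

By (3), the right side has average at most $2\lambda/S=2L/n$ over $s$. Also $p_i(\mathcal G_{S+1})\le1/n$, so the indicator in the update adds at most $5/n$ to the normalizer. Thus $E(Z_i-1)\le(2L+5)/n$, and (6) gives

$$\sum_{i\le n}E\big[y_i(g^*)+I\{g^*\in\mathcal G_{S+1}\}\big]\le8L.\tag{7}$$

*Step 2: the score controls harm.* Condition on the past, $X_i$, $s$ and $t$. For the tested move $e$ we have $E(\sigma R_i)=\Delta/2$. There are three cases.

* If $g^*\in\mathcal G_s$ selects $e$, then $\Delta\ge0$ and the mean score is nonnegative.
* If $g^*\in\mathcal G_s$ selects a later move, then $\Delta\le0$ and the mean score is $\eta P|\Delta|/2$.
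* Otherwise the score is zero.

So the conditional mean score is always nonnegative.

Let $\mathcal E_i$ be the event that $\tau(X_i)\le\tau$ and $g^*\notin\mathcal G_{S+1}$. Let $H_i$ be the harm of route $s(g^*,X_i)$. On $\mathcal E_i$, the guide $g^*$ is never overruled on this route. Hence all its moves have size at most $\tau$, and each harmful move falls in the second case. For these moves $P\ge\alpha_\tau\ge\lambda$, so $\eta P=\sqrt{\lambda P}\ge\sqrt{\lambda\alpha_\tau}$. Averaging over $s$ and $t$,

$$E\,y_i(g^*)\ge\frac{\sqrt{\lambda\alpha_\tau}}{2ST}\,E[H_iI(\mathcal E_i)].$$

Together with (7), this gives

$$\frac1n\sum_iE[H_iI(\mathcal E_i)]\le16T\sqrt{\lambda/\alpha_\tau},\qquad\frac1n\sum_i\Pr(g^*\in\mathcal G_{S+1})\le\frac{8L}n.$$

For the weights $p$ used in phase two, write $D_g(x)=w_{s(g,x)}(x)$. Since $X_i$ is independent of $p_i$, these averages also apply to a new patient. Use (2) on $\mathcal E_i$ and bound the regret by one elsewhere. Then

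$$\mathcal V_C-E\,\mathcal V(D_{g^*})\le\Pr\{\tau(X)>\tau\}+\frac{8L}n+16T\sqrt{\lambda/\alpha_\tau}.\tag{8}$$

*Step 3: selection from the shortlist.* Given $p$, the variable $Y_g=SR_iI\{s_i=s(g,X_i)\}$ lies in $[0,S]$, has mean $\mathcal V(D_g)$, and has second moment at most $S$. For $0<\theta\le1/S$, it follows that $E\exp\{\theta(Y_g-EY_g)\}\le\exp(\theta^2S)$. Let $\bar Y_g$ be its average in phase two. By the definition of $\hat g$ and Jensen's inequality,

$$\mathcal V(D_{g^*})-E\,\mathcal V(D_{\hat g})\le E\max_g\{\bar Y_g-\mathcal V(D_g)\}\le\frac L{n\theta}+\theta S.$$

The choice $\theta=\sqrt\lambda/S$ gives $2\sqrt\lambda$. Add this to (8). Since $8L/n\le8\sqrt\lambda$ and $16T\sqrt{\lambda/\alpha_\tau}\le46\tau\sqrt{T^3N_\tau\lambda}$, the theorem follows. ∎

**Proof of Theorem 2.** Condition on the first $t-1$ stages, so that the current pair is a fixed function of $X$. Let $\mathcal L(h)$ be the expectation of (4). Summing over the single moves at the current pair,

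$$\mathcal L(h)=\frac1{4K}E\sum_e\big[Q(X,e^-)I\{\tilde h_e=1\}+Q(X,e^+)I\{\tilde h_e=-1\}\big].$$

By (H), $\tilde h^*_e=1$ implies $\Delta\ge0$, and $\tilde h^*_e=-1$ implies $\Delta\le0$. Hence

$$\mathcal L(h)-\mathcal L(h^*)=\frac1{4K}E\sum_e|\Delta(X,e)|\,I\{\tilde h_e\ne\tilde h^*_e\}.$$

A harmful move labeled $1$ by $h$ appears in this sum. The expected harm of step $t$ is therefore at most $4K\{\mathcal L(\hat h^{(t)})-\mathcal L(h^*)\}$.

The $m$ losses lie in $[0,1]$ and depend on $h$ through at most $2Km$ binary values. By Sauer's lemma there are at most $(3Km)^d$ loss vectors. Symmetrization and the maximal inequality for finite classes give

$$E\{\mathcal L(\hat h^{(t)})-\mathcal L(h^*)\}\le2\sqrt{2d\log(3Km)/m}.$$

Sum over the $T$ steps and apply (2), noting that $8\sqrt2<12$. ∎

**Proof of Corollary 1.** Suppose $x$ satisfies the gap condition. Let $\delta_j$ be the shortfall from $Q^*(x)$ after sweep $j$, and $H_j$ the harm in that sweep. By (2), $\delta_j\le(1-1/\kappa)\delta_{j-1}+H_j$. Thus every route has $Q(x,w)\ge Q^*(x)-e^{-J/\kappa}-H$. The two preceding proofs use the candidates only through the bound $T$ and inequality (2), which this inequality replaces. Other patients have regret at most one. ∎

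**Hidden labels.** In the lower bounds, outcomes are Bernoulli and $Q(x,\cdot)$ depends on a label $\xi(x)$. We add to $X$ a coordinate that is uniform on $\{1,\dots,W\}$, and draw the labels independently for all covariate values. The classes do not involve this coordinate or the labels. With probability $1-O(n^2/W)$, the $n$ patients and a new patient have distinct covariates. Letting $W\to\infty$, we may compute the average regret as if each patient had a fresh, unobserved label. The supremum over distributions is at least this average.

**Proof of Theorem 3(a).** Identify a combination with its set of drugs. These sets can be partitioned into nested chains, each containing one set of every size from some $j$ to $K-j$ [17]. Keep the $B$ chains that contain a set of size $\tau$, and truncate them to sizes $\tau,\dots,K-\tau$.

Take $G=\lfloor L/\log B\rfloor$ equally likely strata. Each has an independent, uniformly chosen chain $\mathcal Z$ among these $B$. For a fair hidden label $\xi\in\{0,1\}$, put

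$$Q(x,a)=\tfrac12+\varepsilon\big[I\{a\in\mathcal Z\}+\xi I\{a=C_1\}+(1-\xi)I\{a=C_2\}\big],$$

where $\varepsilon=\frac15\min\{1,\sqrt{GB/n}\}$.

Let $\phi$ equal $2$ on $\mathcal Z$, $1$ on $\{C_1,C_2\}$ and $0$ elsewhere. The guide selects the first move with $\phi(e^+)\ge\phi(e^-)$. There is always such a move of size at most $\tau$:

* If one member of the pair has $\phi=0$, any single move of it qualifies.
* If both lie in $\mathcal Z$, one can take a single step along $\mathcal Z$.
* Otherwise one member is a candidate, and it can move to the nearer end of $\mathcal Z$.

Moves of size at most $\tau$ never join $C_1$ and $C_2$. Along such moves, the order of $\phi$ agrees weakly with the order of $Q$ for either label. So the guide is correct. It depends only on the chains, which gives $|\mathcal G|\le B^G\le e^L$.

We have $\mathcal V_C=\frac12+\varepsilon$. A recommendation outside $\mathcal Z$ loses at least $\varepsilon/2$ after averaging over the label.

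Fix one stratum and the chains of the others. Let $P_{\mathcal Z}$ be the law of the trial and of the recommendation for a new patient in this stratum. Let $P_0$ be the same law with the chain term removed in this stratum. If $n_{\mathcal Z}$ counts its patients assigned to $\mathcal Z$, the chain rule gives

$$\mathrm{KL}(P_0\|P_{\mathcal Z})=-\tfrac12\log(1-4\varepsilon^2)\,E_0n_{\mathcal Z}\le3\varepsilon^2E_0n_{\mathcal Z}.$$

The chains are disjoint, so $\sum_{\mathcal Z}E_0n_{\mathcal Z}\le n/G$. By the inequalities of Pinsker and Jensen,

$$\frac1B\sum_{\mathcal Z}P_{\mathcal Z}(\hat D\in\mathcal Z)\le\frac1B+\varepsilon\sqrt{\frac{3n}{2GB}}\le\frac34.$$

The average regret is at least $\varepsilon/8$, and $G\ge L/(2\log B)$. ∎

**Proof of Theorem 3(b).** Add the drugs in uniformly random order, obtaining $C_1=z_0,z_1,\dots,z_K=C_2$. For a fair hidden label $\xi$, let $Q(x,z_j)$ equal $\xi$ for $j<K/2$, $1$ for $j=K/2$, and $1-\xi$ for $j>K/2$. Let $Q=0$ elsewhere. Then $\mathcal V_C=1$, and every combination other than $z_{K/2}$ has average value at most $1/2$.

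We first verify (H). Call a drug *wrong* if its setting differs from that in $z_{K/2}$. Arrange the drugs in two lists, so that the wrong drugs of $z_j$ form an initial segment of the first list for $j<K/2$ and of the second list for $j>K/2$. Let $h^*$ prefer a drug to be wrong exactly when a later drug in its list is wrong.

This preference does not depend on the drug's own setting, so it gives every edge of the cube a direction. No edge leaves $z_{K/2}$. The only edge leaving any other $z_j$ follows the chain toward $z_{K/2}$. Thus $Q$ never decreases along a directed edge.

For $u\ne v$, take a list in which they differ and its last differing drug. This drug has the same preferred setting at $u$ and $v$, so a move is endorsed. Hence (H) holds with $|\mathcal H|\le K!$.

Put $\ell=\lfloor K/(2r+2)\rfloor$, which we may assume positive. Regard the recommendation as stage $r+1$. Call an assignment in stage $t$ a *jump* if it equals $z_j$ for some $t\ell\le j\le K-t\ell$. Modify the trial by setting the outcome of every jump to zero. The two trials agree up to the first jump.

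In the modified trial, the assignments of stage $t$ depend on the chain only through its first and last $(t-1)\ell$ steps. Given these steps, each $z_j$ in the jump range is uniform over

$$\binom{K-2(t-1)\ell}{j-(t-1)\ell}\ge\binom{2\ell}\ell\ge2^\ell$$

combinations. An assignment can equal $z_j$ only if it contains $j$ drugs. Hence the probability of any jump is at most $(n+1)2^{-\ell}$. Recommending $z_{K/2}$ is a jump, which proves the bound. ∎

**Proof of Theorem 4(a) and (b).** Note that $K\alpha=\varepsilon_n$ and $K\alpha^3=L/n$. We may assume $\varepsilon_n\le1/5$. The two terms in (5) are bounded in absolute value by $2\varepsilon_n$ and $\varepsilon_n$, so $|y_i|\le1$.

Average over $D\sim p_i$. The first term has mean zero. Its expected square is at most $K\alpha^3$, because $R_i\le1$, the $\zeta_k$ are conditionally independent and centered with variance at most $1/4$, and $D_k$ has variance at most $4\mu_k$. The second term has mean at most $K\alpha^3$ and mean square at most $\varepsilon_nK\alpha^3$. Therefore $E(Z_i-1)\le4L/n$, and (6) gives $\sum_iE\,y_i(D^*)\le5L$.

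Let $\partial_k(x,a)\ge0$ be the benefit of setting drug $k$ to $D_k^*(x)$ when the others are as in $a$. Put

$$\iota_k(x)=\pi_k(x)\{1-\pi_k(x)\}\,E[\partial_k(x,A)\mid X=x].$$

Then $E(R\zeta_k\mid X)=D_k^*\iota_k$. Let $U$ be the sum of $\iota_k$ over undecided drugs, and $F$ the number of wrongly decided drugs. Since $1-D_k^*\bar D_k\ge2\mu_k$, the conditional mean of $y_i(D^*)$ is at least $\alpha^2(2U+F)$. For the output rule and a new patient, we obtain

$$E(2U+F)\le\frac{5L}{n\alpha^2}=5\varepsilon_n.\tag{9}$$

Suppose $F=0$. Draw $A'$ from the assignment distribution and use its undecided coordinates in $\hat D$.

For (a), take a candidate and replace its undecided coordinates by those of $A'$, one at a time. Each intermediate combination has the assignment distribution, so the expected positive part of the decrease at coordinate $k$ is $\iota_k$. Then set the decided drugs correctly, which causes no decrease and yields $\hat D$. Summing over candidates, the regret is at most $E(F+MU)\le5M\varepsilon_n$.

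For (b), correct the wrong undecided drugs of $\hat D$ one at a time, ending at $D^*$. By diminishing returns, correcting drug $k$ gains at most $\partial_k(X,A')$. This quantity is independent of $A'_k$ given $X$, so the expected gain is at most $\iota_k/\pi_0$. The regret is at most $E(F+U/\pi_0)$, and (9) completes the proof. ∎

**Proof of Theorem 4(c).** Take $m=\lfloor K/b\rfloor$ disjoint blocks of $b=\lceil256\log n\rceil$ drugs, so that $mb\ge K/2$. For a large constant $C'$, put

$$G=\Big\lfloor\frac L{3\log n}\Big\rfloor,\qquad q=\Big\lceil C'\Big(\frac{n\log^2n}{K^2L}\Big)^{1/3}\Big\rceil,\qquad\gamma=\frac1{4q}.$$

There are $G$ strata, each with $q$ cells, and all cells are equally likely. In each stratum, choose one exceptional pair $(j,\beta)$ of a cell and a block, independently and uniformly. Let $D^*$ be $-1$ on block $\beta$ in cell $j$, and $1$ otherwise. If $C$ is large, then $qm\le n^3$ and $|\mathcal D|=(qm)^G\le e^L$.

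The hidden label $\xi$ is a uniformly chosen drug from the blocks. Write $\bar a_\beta$ for the average of $a$ over $\beta$. In ordinary cells let $Q=\frac12+\gamma a_\xi$. In the exceptional cell let

$$Q=\tfrac12+\gamma a_\xi I\{\xi\notin\beta\}-\tfrac14\big(\bar a_\beta-\tfrac18\big)_+.$$

This model satisfies (D) and has diminishing returns. Under uniform assignment, Hoeffding's inequality gives $\Pr(\bar A_\beta>1/8)\le n^{-2}$. Hence, for two random candidates,

$$\mathcal V^*\ge\mathcal V_C\ge\tfrac12+\gamma\Big(\frac12-\frac1{2q}-\frac1{n^2}\Big).\tag{10}$$

Fix one stratum and the exceptional pairs of the others. Let $P_{j,\beta}$ be the law of the data, and $P_0$ the law when this stratum has only ordinary cells. After averaging over the label, the mean outcomes differ only in cell $j$, and there by $\gamma\bar a_\beta/m+\frac14(\bar a_\beta-\frac18)_+$. All means are bounded away from $0$ and $1$, and $E\bar A_\beta^2=1/b$. Therefore

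$$\mathrm{KL}(P_{j,\beta}\|P_0)=O\Big\{\frac n{qG}\Big(\frac{\gamma^2}{m^2b}+\frac1{n^2}\Big)\Big\}=O\Big(\frac{n\log^2n}{q^3K^2L}+\frac1n\Big).$$

Choose $C'$ and then $C$ so that the total variation distance is at most $1/24$ and $q,n\ge64$.

Let $\rho_{j,\beta}\in[-1,1]$ be the mean of $\bar a_\beta$ under the learned rule in cell $j$. Let $\rho$ be its average over the cells and blocks of the stratum. When $(j,\beta)$ is exceptional, Jensen's inequality bounds the value of the rule in this stratum by

$$\tfrac12+\gamma\big[\rho-(\rho_{j,\beta}-\tfrac18)_++1/q\big].$$

The bracket varies over an interval of length at most $3$. Replacing $P_{j,\beta}$ by $P_0$ changes its expectation by at most $1/8$. Under $P_0$, average over $(j,\beta)$ and use Jensen's inequality together with $\rho-(\rho-\frac18)_+\le\frac18$. The average value is at most $\frac12+\gamma(\frac14+\frac1q)$.

Comparison with (10) gives regret at least $\gamma/8\ge c\,\varepsilon_n(\log n)^{-2/3}$ against both targets. ∎

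## References

1. Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *J Am Stat Assoc*, 2012.
2. Liang M, Ye T, Fu H. Estimating individualized optimal combination therapies through outcome weighted deep learning algorithms. *Stat Med*, 2018.
3. Xu Q, Cao X, Chen G, Zeng H, Fu H, Qu A. Multi-label residual weighted learning for individualized combination treatment rule. arXiv:2310.00864.
4. Swaminathan A, Krishnamurthy A, Agarwal A, et al. Off-policy evaluation for slate recommendation. *NeurIPS*, 2017.
5. Agarwal A, Agarwal A, Vijaykumar S. Synthetic combinations: a causal inference framework for combinatorial interventions. *NeurIPS*, 2023.
6. van Doornmalen J, Molina M, Verdugo V, Verschae J. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.
7. Hussing M, Kearns M, Roth A, Sengupta S, Sorrell J. Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739.
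8. Hammer PL, Simeone B, Liebling TM, de Werra D. From linear separability to unimodality: a hierarchy of pseudo-Boolean functions. *SIAM J Discrete Math*, 1988.
9. Poelwijk FJ, Tănase-Nicola S, Kiviet DJ, Tans SJ. Reciprocal sign epistasis is a necessary condition for multi-peaked fitness landscapes. *J Theor Biol*, 2011.
10. Murota K, Shioura A. Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization. *Discrete Appl Math*, 2003.
11. Fujishige S, Kojima F, Yokote K. A note on ordinally concave functions. arXiv:2406.19697.
12. Glover F, Laguna M, Martí R. Fundamentals of scatter search and path relinking. *Control Cybern*, 2000.
13. Ross S, Bagnell JA. Efficient reductions for imitation learning. *AISTATS*, 2010.
14. Auer P, Cesa-Bianchi N, Freund Y, Schapire RE. The nonstochastic multiarmed bandit problem. *SIAM J Comput*, 2002.
15. Freund Y, Schapire RE, Singer Y, Warmuth MK. Using and combining predictors that specialize. *STOC*, 1997.
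16. Freund Y, Mansour Y, Schapire RE. Generalization bounds for averaged classifiers. *Ann Stat*, 2004.
17. de Bruijn NG, van Ebbenhorst Tengbergen C, Kruyswijk D. On the set of divisors of a number. *Nieuw Arch Wiskd*, 1951.
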